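# Tight regret bounds for the pick-one-label heuristic beyond label independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The pick-one-label heuristic turns a multi-label problem into a multi-class one by keeping a single random label of each example. Wydmuch et al. (2018) showed that it is inconsistent for precision@$k$ in general, but has zero regret when the labels are conditionally independent. We determine how far this assumption can be relaxed. Pairwise independence gives no guarantee, as the precision@$1$ regret can be arbitrarily close to $1$. If every $r$ labels are independent, the worst-case fraction of the optimal precision@$k$ that is lost is $\Theta(\varphi^{-r})$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. The constants depend on neither $k$ nor the number of labels. For strongly Rayleigh labels, the worst-case precision@$1$ regret is exactly $3-2\sqrt2$. Our analysis also shows that $r$-wise independence determines the probability of a union of events with worst-case error $\Theta(\varphi^{-r})$, which sharpens the classical bound $2^{-\Omega(r)}$.

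## 1 Introduction

In tagging and recommendation, a few relevant labels must often be selected from a very large set. Hierarchical softmax (HSM) (Morin & Bengio, 2005) handles large label sets efficiently, but it expects one label per example. Tools such as fastText (Joulin et al., 2016) therefore use the *pick-one-label* heuristic: they train on one relevant label chosen uniformly at random.

Wydmuch et al. (2018) proved two results about this reduction. There is a distribution on three labels for which it has precision@$1$ regret $0.2$. On the other hand, its regret is zero if all labels are conditionally independent. Joint independence of thousands of labels is a strong assumption, and it is hard to check. One can more realistically examine small groups of labels, or argue that labels compete with each other. It is then natural to ask what remains of the guarantee.

We answer this question with matching upper and lower bounds. In the table below, the relative regret is the fraction of the optimal precision that is lost.

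| Conditional distribution of labels | Worst precision@$1$ regret | Worst relative precision@$k$ regret |
|---|---|---|
| independent (Wydmuch et al., 2018) | $0$ | $0$ |
| pairwise independent | $1$ | $1$ for $k=1$ |
| $r$-wise independent | $\Theta(\varphi^{-r})$ | $\Theta(\varphi^{-r})$ for every $k$ |
| strongly Rayleigh | $3-2\sqrt2$ | $1/2$ for every $k$ |

The third row is our main result. No fixed order of independence makes the heuristic consistent, and order $\log_\varphi(1/\epsilon)\pm O(1)$ is necessary and sufficient for relative regret $\epsilon$. The hard distributions are sparse, with about $r/\sqrt5$ relevant labels per instance.

Section 2 reviews earlier results and Section 3 fixes the notation. Sections 4, 5 and 6 treat pairwise independent, $r$-wise independent and negatively dependent labels. The analytic part of the main proof is given in the appendices.

## 2 Related work

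The two results of Wydmuch et al. (2018) motivate probabilistic label trees, which are consistent without any assumption on label dependence. Later work studied their regret (Jasinska-Kobus et al., 2020), computational cost (Busa-Fekete et al., 2019), and behavior under beam search (Zhuo et al., 2020). Menon et al. (2019) showed that the pick-one-label reduction is consistent for recall@$k$. Our bounds therefore also measure the precision lost by a recall-optimal classifier. We know of no earlier tight bounds for the heuristic under partial independence or negative dependence. A worst-case analysis in a similar spirit was carried out for the F-measure by Waegeman et al. (2014).

Limited independence has been studied extensively in derandomization. Even et al. (1998) proved that $r$-wise independence determines the probability of a conjunction up to $2^{-\Omega(r)}$. Benjamini et al. (2012) and Peled et al. (2011) studied the largest such probability for equal marginals through the moment problem. We use the tools of these papers, truncated inclusion–exclusion and squares of orthogonal polynomials, when the expected number of labels is far from its worst value.

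Near the worst value we need a different argument. It uses the discrete Bessel kernel, known from the theory of random partitions (Borodin et al., 2000; Johansson, 2001). To our knowledge, the rate $\varphi^{-r}$ has not been identified before. Our results on negative dependence rely on structural theorems of Borcea et al. (2009) and Pemantle & Peres (2014).

## 3 Problem statement

Let $\boldsymbol y\in\{0,1\}^m$ be the label vector of an instance. All probabilities are conditional on this instance, which we omit from the notation. Define
$$
\eta_j=\mathbf P(y_j=1),\qquad \eta'_j=\mathbb E\Big[\frac{y_j}{y_1+\dots+y_m}\Big],
$$
with $0/0=0$. Up to a common factor, $\eta'_j$ is the probability that the heuristic picks label $j$. An optimal multi-class learner, such as HSM with exact node classifiers on any tree, thus predicts a set $\hat{\mathcal Y}_k$ of $k$ labels with the largest $\eta'_j$. Our results hold for every way of breaking ties.

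Precision@$k$ is maximized by a set $\mathcal Y_k$ of $k$ labels with the largest $\eta_j$. We write
$$
\mathrm{opt}_k=\frac1k\sum_{i\in\mathcal Y_k}\eta_i,\qquad
\mathrm{reg}_{p@k}=\mathrm{opt}_k-\frac1k\sum_{j\in\hat{\mathcal Y}_k}\eta_j .
$$

It suffices to compare labels in pairs. If $\eta'_j\ge\eta'_i$ always implies $\eta_i-\eta_j\le\epsilon$, then matching $\mathcal Y_k\setminus\hat{\mathcal Y}_k$ with $\hat{\mathcal Y}_k\setminus\mathcal Y_k$ gives $\mathrm{reg}_{p@k}\le\epsilon$. If it always implies $\eta_i-\eta_j\le\epsilon\eta_i$, the same matching gives $\mathrm{reg}_{p@k}\le\epsilon\,\mathrm{opt}_k$.

Following Wydmuch et al. (2018), we split the label vectors according to $(y_i,y_j)$. Let $N$ count the relevant labels other than $i$ and $j$, and put
$$
P_{uw}=\mathbf P(y_i=u,\,y_j=w),\qquad E_{uw}=\mathbb E\Big[\frac1{1+N}\,\Big|\,y_i=u,\,y_j=w\Big].
$$
Omitting terms of probability zero, we have
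$$
\eta_i-\eta_j=P_{10}-P_{01},\qquad \eta'_i-\eta'_j=P_{10}E_{10}-P_{01}E_{01}. \tag{1}
$$
We call $(i,j)$ *inverted* if $\eta_i>\eta_j$ and $\eta'_i\le\eta'_j$. For an inverted pair, (1) gives $P_{01}>0$ and
$$
1<\frac{P_{10}}{P_{01}}\le\frac{E_{01}}{E_{10}}. \tag{2}
$$

The labels are *$r$-wise independent* if every set of at most $r$ of them is independent. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Suboptimality for pairwise independent labels

The counterexample of Wydmuch et al. (2018) uses strongly correlated labels. The heuristic can fail completely even if no two labels are correlated.

**Proposition 1.** *For every integer $s\ge3$ there is a pairwise independent distribution with $\mathrm{reg}_{p@1}\ge1-2/s$.*

*Proof.* Take independent labels $i,j$ with $\eta_i=1-1/s$ and $\eta_j=1/s$. Add $M=s^5$ further labels, called fillers. The relevant fillers form a uniformly random subset of size $N$. We set $N=s^3$ unless $(y_i,y_j)=(0,1)$. In that case, $N=0$ with probability $(s^2-1)/(s^3+s^2-1)$, and $N=s^3+s^2-1$ otherwise.

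Given any value of $(y_i,y_j)$, the mean of $N$ is $s^3$. Each filler thus has probability $p=s^{-2}$ and is independent of $(y_i,y_j)$. Moreover,
$$
\operatorname{Var}N=s^{-2}\cdot s^3(s^2-1)=Mp(1-p).
$$
The fillers are exchangeable, so they are uncorrelated and hence pairwise independent. Finally,
$$
P_{01}E_{01}\ge\frac{s^2-1}{s^2(s^3+s^2-1)}>\frac{(s-1)^2}{s^2(s^3+1)}=P_{10}E_{10}.
$$
By (1), label $i$ is not predicted. Every other label has probability at most $1/s$. ∎

## 5 Labels with limited independence

Independence of higher order does give a guarantee, and we can determine it up to a constant factor.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $r\ge2$ and $k\ge1$.*

1. *Every $r$-wise independent distribution satisfies $\mathrm{reg}_{p@k}\le C\varphi^{-r}\,\mathrm{opt}_k$.*
2. *Some $r$-wise independent distribution on $O(r^2+kr)$ labels satisfies $\mathrm{opt}_k=1/(4k)$ and $\mathrm{reg}_{p@k}\ge c\,\varphi^{-r}\,\mathrm{opt}_k$.*

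By (2), we need to know how much $\mathbb E[1/(1+N)]$ can vary under limited independence. For a sum $N$ of random bits, let $N^*$ denote the sum of independent bits with the same marginals. Put
$$
\lambda=\mathbb EN,\qquad
\Delta_0=\mathbf P(N=0)-\mathbf P(N^*=0),\qquad
\Delta_1=\mathbb E\frac1{1+N}-\mathbb E\frac1{1+N^*}.
$$

**Theorem 2.** *The following holds for all sufficiently large $d$.*

1. *Any finite family of $d$-wise independent bits satisfies $|\Delta_0|\le C\varphi^{-d}$ and $(1+\lambda)|\Delta_1|\le C\varphi^{-d}$.*
2. *Let $\theta=d/\sqrt5$ and $M\ge144d^2$. There are $M$ bits, $d$-wise independent and each of mean $\theta/M$, with $|\Delta_0|\ge c\,\varphi^{-d}$ and $c\,\varphi^{-d}\le\theta\Delta_1\le1$.*

The statements about $\Delta_0$ give the sharp form of the bound of Even et al. (1998).

We prove Theorem 2 in Appendices B and C. The idea is as follows. Perturbations of the Poisson distribution with mean $\theta$ that preserve $d$ moments can be described by the Bessel functions $J_n(2\theta)$, which are the coefficients of $e^{\theta(z-1/z)}$. In the critical range of $\theta$, the largest effect of such a perturbation is of order $\sqrt\theta\,e^{-\theta}J_d(2\theta)$. On the circle $|z|=R$, the generating function has maximum modulus $e^{\theta(R-1/R)}$. This cancels the factor $e^{-\theta}$ when $R-1/R=1$, that is, when $R=\varphi$.

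*Proof of Theorem 1.* We may assume that $r$ is large. For bounded $r$, part 1 is trivial, and part 2 follows from the example for a larger $r$.

*Part 1.* Let $(i,j)$ be inverted. Given $(y_i,y_j)$, the other labels are $(r-2)$-wise independent and keep their marginals. Let $\lambda$ be the sum of these marginals. Theorem 2 and Jensen's inequality give
$$
E_{01}-E_{10}\le\frac{C\varphi^{-r}}{1+\lambda}\le C\varphi^{-r}E_{01}.
$$
By (1) and (2), $\eta_i-\eta_j\le P_{10}(1-E_{10}/E_{01})\le C\varphi^{-r}\eta_i$.

*Part 2.* Let $\mu$ be the distribution from part 2 of Theorem 2 with $d=r$ and $M=144r^2+3kr$, and let $\gamma=\theta\Delta_1$. Take two groups $\mathcal A$ and $\mathcal B$ of $k$ labels each. These $2k$ labels are independent, with marginals
$$
a=\frac1{4k}\ \text{ in }\mathcal A,\qquad b=\Big(1-\frac\gamma4\Big)a\ \text{ in }\mathcal B.
$$
Add $M$ fillers. If exactly one label of $\mathcal A\cup\mathcal B$ is relevant and it lies in $\mathcal B$, draw the fillers from $\mu$. Otherwise draw them independently with probability $\theta/M$. Any $r$ fillers have the same product law in both cases, so the whole vector is $r$-wise independent. Also $\theta/M\le b$, so $\mathrm{opt}_k=a$.

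Fix $i\in\mathcal A$ and $j\in\mathcal B$. If the fillers were always drawn independently, (1) would give
$$
\eta'_i-\eta'_j\le(a-b)\,\mathbb E\frac1{1+\mathrm{Bin}(M,\theta/M)}\le\frac{a\gamma}{4\theta}.
$$
Using $\mu$ leaves $\eta'_i$ unchanged. It increases $\eta'_j$ by $\gamma/\theta$ times the probability that $j$ is the only relevant label of $\mathcal A\cup\mathcal B$. This probability is at least $b(1-2ka)\ge3a/8$, so $\eta'_j>\eta'_i$.

All $k$ labels of $\mathcal B$ are therefore ranked above every label of $\mathcal A$, and no label of $\mathcal A$ is predicted. Hence $\mathrm{reg}_{p@k}\ge a-b=\gamma a/4$. ∎

The distribution in part 2 agrees, on every set of $r$ labels, with a product distribution, for which the regret is zero. Co-occurrence probabilities of order at most $r$ cannot distinguish the two, even if they are known exactly.

## 6 Negatively dependent labels

Another way to relax independence is to let labels compete. A distribution is *strongly Rayleigh* if the polynomial $\mathbb E\prod_j z_j^{y_j}$ has no zero with all $z_j$ in the open upper half-plane. The class contains independent labels, multi-class distributions, their products, and determinantal point processes with Hermitian kernels. We use two of its properties.

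- *Negative association* (Borcea et al., 2009). Increasing functions of disjoint sets of labels have nonpositive covariance.
- *Stochastic covering* (Pemantle & Peres, 2014). Take two assignments to the same set of labels that have positive probability and differ in one position. The two conditional laws of the remaining labels can be coupled so that they differ in at most one position.

The heuristic has zero regret both for independent labels and for multi-class distributions. Nevertheless, a product of the two is the worst case in the whole class.

**Theorem 3.** *Every strongly Rayleigh distribution satisfies*
$$
\mathrm{reg}_{p@k}\le\min\big\{3-2\sqrt2,\ \tfrac12\,\mathrm{opt}_k\big\}.
$$
*The constant $3-2\sqrt2$ is optimal for $k=1$, and the constant $1/2$ is optimal for every $k$.*

*Proof.* Let $(i,j)$ be inverted. Put $u=\mathbf P(y_j=1\mid y_i=1)<1$ and $v=\mathbf P(y_j=1\mid y_i=0)>0$. Negative association gives $u\le v$.

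Changing $N$ by one changes $1/(1+N)$ by a factor of at most $2$. Stochastic covering thus gives $E_{11}\le2E_{10}$ and $E_{00}\ge E_{01}/2$, whenever these quantities are defined. Applying negative association to $y_i$ and $-1/(1+N)$ in the middle step, we obtain
$$
(1+u)E_{10}\ \ge\ (1-u)E_{10}+uE_{11}\ \ge\ vE_{01}+(1-v)E_{00}\ \ge\ \frac{1+v}2E_{01}.
$$
By (2), the ratio $R=P_{10}/P_{01}$ satisfies $1<R\le2(1+u)/(1+v)\le2$. Hence $\eta_i-\eta_j\le P_{10}/2\le\eta_i/2$.

Next, $P_{10}/(1-u)+P_{01}/v=1$. Therefore
$$
\frac1{\eta_i-\eta_j}=\frac{R/(1-u)+1/v}{R-1}\ \ge\ \frac{4/(1-u)+1/v-1}{1+2u-v},
$$
because the middle expression decreases in $R$. Let $K=3+2\sqrt2$. The inequality of arithmetic and geometric means gives
$$
\frac4{1-u}+2K(1-u)+\frac1v+Kv\ \ge\ (4\sqrt2+2)\sqrt K=1+3K.
$$
This says that the last fraction above is at least $K$. So $\eta_i-\eta_j\le1/K=3-2\sqrt2$.

For the lower bounds, let $\mathcal A$ consist of $k$ independent labels of probability $p$. Independently of them, draw exactly one label from a second set. This set consists of a group $\mathcal B$ of $k$ labels of probability $q<p$, and of fillers of probability at most $q$. The generating polynomial is a product of affine functions with nonnegative coefficients, so the distribution is strongly Rayleigh. Let $i\in\mathcal A$ and $j\in\mathcal B$.

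For $k=1$ we have $\eta'_i=p/2$ and $\eta'_j=q(1-p/2)$. With $p=2-\sqrt2$ and $q\downarrow\sqrt2-1$, the regret tends to $3-2\sqrt2$.

For any $k$ we have $\eta'_i\le p/2$ and $\eta'_j\ge q(1-kp)$. With $q$ slightly above $p/(2-2kp)$ and $p\to0$, the relative regret tends to $1/2$. ∎

## 7 Conclusions

We have determined how the guarantee for the pick-one-label heuristic degrades when independence is relaxed. The worst-case relative regret is $\Theta(\varphi^{-r})$ for $r$-wise independent labels and $1/2$ for strongly Rayleigh labels. The lower bounds concern exact multi-class probabilities, so more data or a better tree cannot remove them.

We have not optimized the constants in Theorem 1. For growing $k$ our bounds are tight for the relative regret, and the dependence of the absolute regret on $k$ remains open.

## A Estimates for Bessel functions

We write $J_n=J_n(2\theta)$, so that $\sum_{n\in\mathbb Z}J_nz^n=e^{\theta(z-1/z)}$. We use the classical identities (Watson, 1944)
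$$
J_{-n}=(-1)^nJ_n,\qquad \sum_nJ_n^2=1,\qquad nJ_n=\theta(J_{n-1}+J_{n+1}). \tag{3}
$$
We also use that $J_n>0$ for $n\ge2\theta$, since the first positive zero of $J_n(\cdot)$ exceeds $n$.

**Lemma 1.** *For sufficiently large $\theta$ and all integers $n$:*

- *(a) $|J_n|\le C\theta^{-1/2}e^\theta\varphi^{-n}$. If $n=\sqrt5\,\theta+O(1)$, then $J_n\sim(2\pi\theta)^{-1/2}e^\theta\varphi^{-n}$ as $\theta\to\infty$.*
- *(b) $|J_n|\le e^{-c|n|}$ if $|n|\ge2.01\,\theta$.*
- *(c) Both $|J_{n-1}-J_{n+1}|$ and $\big|\big(\frac{n^2}{4\theta^2}-1\big)J_n\big|$ are at most $C\theta^{-1/2}$.*

*Proof.* (a) Since $\varphi-1/\varphi=1$ and $\varphi+1/\varphi=\sqrt5$, Cauchy's formula on $|z|=\varphi$ gives
$$
J_n=\frac{\varphi^{-n}}{2\pi}\int_{-\pi}^{\pi}e^{\theta\cos\alpha}\,e^{\mathrm i(\sqrt5\,\theta\sin\alpha-n\alpha)}\,d\alpha .
$$
The upper bound follows from $\cos\alpha\le1-c\alpha^2$. For the asymptotic formula, substitute $\alpha=\beta/\sqrt\theta$. The phase then tends to zero for each $\beta$, and dominated convergence applies.

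(b) By (3) we may take $n>0$. Cauchy's estimate on $|z|=e^{0.1}$ gives $|J_n|\le\exp(2\theta\sinh(0.1)-0.1n)$, and $2\sinh(0.1)<0.201$.

(c) We have
$$
J_{n-1}-J_{n+1}=\frac{\mathrm i}{\pi}\int_{-\pi}^{\pi}\sin\alpha\;e^{\mathrm i(2\theta\sin\alpha-n\alpha)}\,d\alpha .
$$
Van der Corput's lemma (Stein, 1993, Ch. VIII) bounds $|\int\psi e^{\mathrm i\Phi}|$ by $C\Lambda^{-1/2}(\sup|\psi|+\int|\psi'|)$ on an interval where $|\Phi''|\ge\Lambda$. The set where $2^{-l-1}\le|\sin\alpha|\le2^{-l}$ consists of at most four intervals, so it contributes at most $C2^{-l}(\theta2^{-l})^{-1/2}$. Summing over $l\ge0$ proves the first bound. The second follows from it, because (3) gives
$$
\Big(\frac{n^2}{4\theta^2}-1\Big)J_n=\frac{J_{n-2}-2J_n+J_{n+2}}4+\frac{J_{n-1}-J_{n+1}}{4\theta}. \qquad∎
$$

We also need a nonnegative combination of shifted Bessel functions that resembles a step function. Let $W(v)=1-e^{-v}$ for $v\ge0$ and $W(v)=0$ for $v<0$. Put
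$$
\tau=\theta^{1/3},\qquad H_n=\sum_{l\ge0}W(l/\tau)\,J_{n+l}.
$$

**Lemma 2.** *For sufficiently large $\theta$, we have $0\le H_n\le C$ for all $n$, and $H_n\ge c$ for all $n\le2\theta$.*

*Proof.* Let $t=\lfloor2\theta\rfloor$ and $u=(t-n)/\tau$. The sequence $J_l-\mathbb 1[l=t]$ has Fourier series $e^{2\mathrm i\theta\sin\alpha}-e^{\mathrm it\alpha}$, which vanishes at $\alpha=0$. Abel summation of the two geometric series in $W$ therefore gives
$$
H_n=W(u)+\frac1{2\pi}\int_{-\pi}^{\pi}\big(e^{\mathrm i(2\theta\sin\alpha-t\alpha)}-1\big)\,w(\alpha)\,e^{\mathrm iu\tau\alpha}\,d\alpha,
$$
where
$$
w(\alpha)=\frac1{1-e^{-\mathrm i\alpha}}-\frac1{1-e^{-1/\tau-\mathrm i\alpha}}.
$$

Substitute $\alpha=\beta/\tau$ and let $\theta\to\infty$. The first factor tends to $e^{-\mathrm i\beta^3/3}-1$ and has modulus at most $C\min\{1,|\beta|\}$. The function $w(\beta/\tau)/\tau$ tends to $1/(\mathrm i\beta(1+\mathrm i\beta))$ and has modulus at most $C/(|\beta|+\beta^2)$. Only the factor $e^{\mathrm iu\beta}$, of modulus one, depends on $n$. By dominated convergence, $H_n-h(u)\to0$ uniformly in $n$, where
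$$
h(u)=W(u)+\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\mathrm i\beta^3/3}-1}{\mathrm i\beta(1+\mathrm i\beta)}\,e^{\mathrm iu\beta}\,d\beta .
$$
The function $h$ is bounded and continuous. By the Riemann–Lebesgue lemma, $h(u)\to1$ as $u\to\infty$.

We show that $h$ is positive. Move the contour to the line $\operatorname{Im}\beta=-1$. On this line $1/(\mathrm i\beta(1+\mathrm i\beta))=\int_0^\infty W(v)e^{-\mathrm iv\beta}dv$, and the Airy integral $\mathrm{Ai}(v)=\frac1{2\pi}\int e^{-\mathrm i\beta^3/3-\mathrm iv\beta}d\beta$ converges absolutely. Fourier inversion and Fubini's theorem give
$$
h(u)=\int_0^\infty W(v)\,\mathrm{Ai}(v-u)\,dv=\int_0^\infty e^{-v}\int_{v-u}^\infty\mathrm{Ai}(s)\,ds\,dv .
$$

The inner integral is always positive. Indeed, let $v_0$ be a zero of $\mathrm{Ai}$. The functions $|\mathrm{Ai}(v_0\pm s)|$ start with the same value and slope, and solve $f''=(v_0\pm s)f$ up to their next zeros. By Sturm comparison, the arch of $\mathrm{Ai}$ to the left of $v_0$ has smaller area than the arch to its right. The arches alternate in sign and the rightmost, unbounded one is positive, which proves the claim.

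It follows that $\inf_{u\ge-1}h(u)>0$, so $H_n\ge c$ for $n\le2\theta$. For $n>2\theta$, all terms of $H_n$ are nonnegative. ∎

## B The lower bound in Theorem 2

Let $\mathrm{Poi}_\theta(x)=e^{-\theta}\theta^x/x!$, and let $(x)_j$ denote the falling factorial. A finitely supported function $\nu:\{0,1,\dots\}\to\mathbb R$ is *$d$-null* if $\sum_x\nu(x)Q(x)=0$ for every polynomial $Q$ of degree at most $d$.

**Lemma 3.** *Fix $\theta>0$. A finitely supported $\nu$ is $d$-null if and only if $\nu(x)=\mathrm{Poi}_\theta(x)g(x)$ for $x\ge0$, where*
$$
\sum_{x\in\mathbb Z}g(x)z^x=U(z)\,e^{-\theta/z}
$$
*for some polynomial $U$ divisible by $z^{d+1}$. In that case*
$$
\nu(0)=e^{-\theta}g(0),\qquad \theta\sum_{x\ge0}\frac{\nu(x)}{1+x}=-e^{-\theta}g(-1), \tag{4}
$$
$$
\sum_{x\in\mathbb Z}g(x)J_{x-j}=0\quad\text{for all integers } j\le d. \tag{5}
$$

*Proof.* Put $g=\nu/\mathrm{Poi}_\theta$ on $x\ge0$. For $j\ge0$, the coefficient of $z^j$ in $e^{\theta/z}\sum_xg(x)z^x$ is
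$$
\sum_{x\ge j}g(x)\frac{\theta^{x-j}}{(x-j)!}=e^\theta\theta^{-j}\sum_{x\ge0}\nu(x)\,(x)_j,
$$
whatever the values of $g$ at negative integers. This proves the "if" part.

For the converse, let $U$ be the polynomial part of $e^{\theta/z}\sum_{x\ge0}g(x)z^x$. It is divisible by $z^{d+1}$. The discarded part has only negative powers, also after multiplication by $e^{-\theta/z}$. So $Ue^{-\theta/z}$ has the required coefficients for $x\ge0$.

The first identity in (4) is immediate. The second states that the coefficient of $z^{-1}$ in $U=e^{\theta/z}\sum_xg(x)z^x$ is zero. The sum in (5) is the coefficient of $z^j$ in $Ue^{-\theta/z}\cdot e^{\theta(1/z-z)}=Ue^{-\theta z}$, which vanishes for $j\le d$. ∎

*Proof of Theorem 2, part 2.* Let $\theta=d/\sqrt5$ and define $g$ by Lemma 3 with
$$
U(z)=z^{d+1}(1-z^2)\sum_{l=0}^{4d}\frac{(\theta z)^l}{l!}.
$$
Then $g(x)=0$ for $x>6d$. Comparing the truncated sum with $e^{\theta z}$ on the unit circle, we get for all $x$
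$$
\big|g(x)-(J_{x-d-1}-J_{x-d-3})\big|\le2e^\theta\Big(\frac{e\theta}{4d}\Big)^{4d}\le2e^{-4d}.
$$
By Lemma 1(c), $|g|\le C_0\theta^{-1/2}$ for an absolute constant $C_0$. By (3) and the asymptotic formula in Lemma 1(a), both $|g(0)|$ and $|g(-1)|$ are at least $c\,\theta^{-1/2}e^\theta\varphi^{-d}$. Put
$$
\nu(x)=\pm\frac{\sqrt\theta}{2C_0}\,\mathrm{Poi}_\theta(x)\,g(x),\qquad x\ge0,
$$
with the sign opposite to that of $g(-1)$. Then $\nu$ is $d$-null and $|\nu|\le\mathrm{Poi}_\theta/2$.

Let $B$ be the probability mass function of $\mathrm{Bin}(M,\theta/M)$. For $x\le6d$,
$$
B(x)\ge\Big(1-\frac{x^2}M\Big)\Big(1-\frac{\theta^2}M\Big)\mathrm{Poi}_\theta(x)\ge\tfrac12\mathrm{Poi}_\theta(x).
$$
Hence $B+\nu$ is a probability distribution on $\{0,\dots,M\}$.

Draw $N$ from $B+\nu$ and set a uniformly random subset of $N$ bits to one. Any $j\le d$ given bits all equal one with probability $\mathbb E(N)_j/(M)_j=(\theta/M)^j$. The bits are therefore $d$-wise independent. By (4), $|\Delta_0|\ge c\,\varphi^{-d}$ and $c\,\varphi^{-d}\le\theta\Delta_1\le e^{-\theta}/2$. ∎

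## C The upper bound in Theorem 2

We first treat the critical range of the mean. The perturbation is bounded only from below, and Lemma 2 serves to turn this into a bound on absolute values.

**Lemma 4.** *Let $d$ be sufficiently large and $d/5\le\theta\le0.49d$. If $\nu$ is $d$-null and $\nu\ge-\mathrm{Poi}_\theta$, then*
$$
|\nu(0)|+\theta\,\Big|\sum_x\frac{\nu(x)}{1+x}\Big|\le C\varphi^{-d}.
$$

*Proof.* Take $g$ from Lemma 3. It vanishes for large $x$ and decays faster than exponentially as $x\to-\infty$, so all sums below converge absolutely. For $x\ge0$ we have $g\ge-1$, and hence $|g|\le g+2$. Let $S=\sum_{x\le0}|g(x)|$. By (4), it suffices to prove $S\le Ce^\theta\varphi^{-d}$.

*Step 1: an unweighted bound.* By (5), $\sum_xg(x)H_{x-d}=0$. Lemmas 2 and 1(b) give $\sum_{x\ge1}H_{x-d}\le Cd$. Therefore
$$
\sum_{x\ge1}|g(x)|H_{x-d}\le-\sum_{x\le0}g(x)H_{x-d}+2\sum_{x\ge1}H_{x-d}\le C(d+S).
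$$
Put $T=d+2\theta$. Since $H_{x-d}\ge c$ for $x\le T$, we obtain
$$
\sum_{x\le T}|g(x)|\le C(d+S). \tag{6}
$$

*Step 2: a weighted bound.* Let $s=d-3$ and $q(x)=(x-s)^2/(4\theta^2)-1$. By (3), $xJ_{x-j}=jJ_{x-j}+\theta(J_{x-j-1}+J_{x-j+1})$. Applying this twice and using (5), we get
$$
\sum_xg(x)q(x)J_{x-j}=0\quad\text{for all } j\le d-2. \tag{7}
$$

Let $F(x)$ be either $q(x)J_{x-s}$ or $q(x)J_{x-s-1}$. Then $|F|\le Cd^{-1/2}$. For the first function this is Lemma 1(c). With $n=x-s-1$, the second differs from $(n^2/(4\theta^2)-1)J_n$ by $(2n+1)J_n/(4\theta^2)$, which is $O(1/\theta)$ by (3).

For $x>T$ we have $F(x)\ge0$. The bound on $|F|$ and Lemma 1(b) give $\sum_{x>T}F(x)\le C\sqrt d$. By (7) and (6),
$$
\sum_{x>T}|g(x)|F(x)\le-\sum_{x\le T}g(x)F(x)+2\sum_{x>T}F(x)\le C(d+S)d^{-1/2}.
$$
Using (6) again, $\sum_x|g(x)F(x)|\le C(d+S)d^{-1/2}$.

Now fix an integer $\xi\le0$. If $x\ge d/100$, then $|x-\xi|\ge d/100$. If $x<d/100$, then $s-x\ge2.01\theta$, so $|F(x)|\le Ce^{-cd}$ by Lemma 1(b). Together with (6), this gives
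$$
\sum_{x\ne\xi}\frac{|g(x)F(x)|}{|x-\xi|}\le C(d+S)\,d^{-3/2}. \tag{8}
$$

*Step 3: the values at nonpositive integers.* Consider the discrete Bessel kernel $K(x,\xi)=\sum_{j\le s}J_{x-j}J_{\xi-j}$. By the recurrence in (3), the sum for $(x-\xi)K(x,\xi)$ telescopes:
$$
(x-\xi)K(x,\xi)=\theta\,\big(J_{x-s-1}J_{\xi-s}-J_{x-s}J_{\xi-s-1}\big).
$$
By (7), $\sum_xg(x)q(x)K(x,\xi)=0$. For $\xi\le0$ we have $q(\xi)\ge0.01$ and $K(\xi,\xi)=1-\sum_{n>s-\xi}J_n^2\ge1/2$. Isolating the term $x=\xi$ and applying (8) to both choices of $F$, we get
$$
|g(\xi)|\le C(d+S)\,d^{-1/2}\big(|J_{s-\xi}|+|J_{s+1-\xi}|\big).
$$
Summation over $\xi\le0$ gives
$$
S\le C(d+S)\,d^{-1/2}\sum_{n\ge s}|J_n|.
$$
By Lemma 1(b), the last sum is exponentially small in $d$. The term with $S$ on the right can thus be absorbed into the left side. Lemma 1(a) then yields $S\le C\sqrt d\sum_{n\ge s}|J_n|\le Ce^\theta\varphi^{-d}$. ∎

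To handle arbitrary marginals, we compare $N^*$ with a Poisson variable. Bounds of this kind were studied by Dümbgen & Wellner (2020). We include a proof of the version we need.

**Lemma 5.** *If $N^*$ is a sum of independent bits with mean $\lambda\ge3$ and variance $\sigma^2$, then for all $x\ge0$*
$$
\mathbf P(N^*=x)\le\frac{C\sqrt\lambda}{\max\{1,\sigma\}}\,\mathrm{Poi}_\lambda(x).
$$

*Proof.* Let $p_l$ be the marginals and let $N^*_l$ be the sum without bit $l$. A sum of independent bits is unimodal, with its modes within $1$ of its mean (Darroch, 1964). For $x\ge\lambda+2$ we thus have $\mathbf P(N^*_l=x)\le\mathbf P(N^*_l=x-1)$. Since $\mathbf P(N^*=x)$ is a convex combination of these two numbers,
$$
(x+1)\,\mathbf P(N^*=x+1)=\sum_lp_l\,\mathbf P(N^*_l=x)\le\lambda\,\mathbf P(N^*=x).
$$
The ratio $\mathbf P(N^*=x)/\mathrm{Poi}_\lambda(x)$ is therefore largest at some $x\le\lambda+3\le2\lambda$. At $x=0$ it is at most $1$.

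For $1\le x\le2\lambda$, put $z=x/\lambda$. Let $\tilde N$ be a sum of independent bits with means $zp_l/(1-p_l+zp_l)$. Then
$$
\mathbf P(N^*=x)=z^{-x}\prod_l(1-p_l+zp_l)\,\mathbf P(\tilde N=x)\le z^{-x}e^{x-\lambda}\,\mathbf P(\tilde N=x)\le e\sqrt x\;\mathrm{Poi}_\lambda(x)\,\mathbf P(\tilde N=x).
$$
The variance $\tilde\sigma^2$ of $\tilde N$ is at least $z\sigma^2/4$. Its characteristic function has modulus at most $e^{-\tilde\sigma^2(1-\cos\alpha)}$, so $\mathbf P(\tilde N=x)\le\min\{1,C/\tilde\sigma\}$. The claim follows. ∎

*Proof of Theorem 2, part 1.* Let $\nu(x)=\mathbf P(N=x)-\mathbf P(N^*=x)$. By $d$-wise independence, $\nu$ is $d$-null. Put $\sigma^2=\operatorname{Var}N^*$, $n=\lfloor d/2\rfloor$ and $\Delta=\max\{|\Delta_0|,|\Delta_1|\}$.

For any polynomial $Q$ of degree at most $n$ with $Q(0)=1$ and $Q(-1)\ge1$, we have
$$
\Delta\le\mathbb E\,Q(N^*)^2. \tag{9}
$$
Indeed, on $x\ge0$ both $\mathbb 1[x=0]$ and $Q(x)^2/(Q(-1)^2(1+x))$ lie between $0$ and $Q(x)^2$. The second function differs from $1/(1+x)$ by a polynomial of degree less than $d$. Since $\mathbb EQ(N)^2=\mathbb EQ(N^*)^2$, (9) follows.

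We distinguish four cases. In the first three we show $(1+\lambda)\Delta\le C\varphi^{-d}$.

*Case 1: $\lambda\le d/5$.* For $v\in[0,1]$ and integers $x\ge0$, Taylor's formula gives
$$
\Big|(1-v)^x-\sum_{j<d}\binom xj(-v)^j\Big|\le\binom xd.
$$
Setting $v=1$ approximates $\mathbb 1[x=0]$, and integrating over $v$ approximates $1/(1+x)$. Hence $\Delta\le2\,\mathbb E\binom{N^*}d\le2\lambda^d/d!\le2(e/5)^d$. This suffices because $e/5<1/\varphi$.

*Case 2: $\lambda\ge0.49d$.* Take the Charlier polynomial $Q(x)=\sum_{j=0}^n\binom nj(x)_j(-\lambda)^{-j}$. It satisfies $Q(0)=1$, $Q(-1)\ge1$ and $\sum_x\mathrm{Poi}_\lambda(x)Q(x)^2=n!\,\lambda^{-n}$. By (9), Lemma 5 and $\lambda\ge0.98n$,
$$
(1+\lambda)\Delta\le C\,n!\,\lambda^{3/2-n}\le Cn^2(0.98e)^{-n}.
$$
This suffices because $0.98e>2.66>\varphi^2$.

*Case 3: $d/5<\lambda<0.49d$ and $\sigma^2\le d/1000$.* Take $Q(x)=(1-x/\lambda)^n$. For real $v$ we have $v^{2n}\le(2n/(5e))^{2n}e^{5|v|}$. Bennett's bound on the moment generating function gives $\mathbb Ee^{\pm5(N^*-\lambda)}\le\exp(e^5\sigma^2)\le e^{0.15d}$. Since $2n\le5\lambda$, (9) yields
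$$
\Delta\le2e^{-2n+0.15d}\le Ce^{-0.85d}.
$$
This suffices because $\ln\varphi<0.49$.

*Case 4: $d/5<\lambda<0.49d$ and $\sigma^2>d/1000$.* By Lemma 5, $\nu(x)\ge-\mathbf P(N^*=x)\ge-C_1\mathrm{Poi}_\lambda(x)$ for an absolute constant $C_1$. Lemma 4, applied to $\nu/C_1$ with $\theta=\lambda$, gives $|\Delta_0|+\lambda|\Delta_1|\le C\varphi^{-d}$. Since $\lambda\ge1$, this completes the proof. ∎
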